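# A SHORT CONVERGENCE PROOF FOR AN AUGMENTED LAGRANGIAN METHOD FOR ℓ₁-REGULARIZED QUADRATIC PROBLEMS WITH ORTHOGONALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ji and You introduced the proximal alternating minimized augmented Lagrangian (PAMAL) method for minimizing $\mu^{-1}\|X\|_1+\mathrm{Tr}(X^\top HX)$ subject to $X^\top X=I$, where $H$ is symmetric. Under their parameter rules, including $2H+\rho^1I\succ0$ for the initial penalty $\rho^1$, they proved that the iterates have a limit point and that every limit point is a Karush–Kuhn–Tucker (KKT) point of the split problem. We give a short proof from the definition of a sub-gradient. The stopping condition has three blocks, and their three partial sums yield feasibility and stationarity. No constraint Jacobian, separate boundedness estimate or Kurdyka–Łojasiewicz theory is needed. The condition on $\rho^1$ is used only to show that the inner loop is well defined and stops.

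**Key words.** augmented Lagrangian; ℓ₁-regularization; orthogonality constraints; sub-sequence convergence

**AMS subject classifications.** 65K10, 90C26

## 1. Introduction

Sparse matrices with orthonormal columns, such as the compressed modes of a Schrödinger operator, can be computed from the model

$$\min_{X\in\mathbb R^{n\times m}}\ g(X)+\mathrm{Tr}(X^\top HX)\quad\text{s.t.}\quad X^\top X=I_m.$$

Here $m\le n$, $H$ is symmetric, and $g(X):=\mu^{-1}\sum_{i,j}|X_{ij}|$ with $\mu>0$. The PAMAL method of Chen, Ji and You [3] works with the equivalent split problem

$$\min_{X,Q,P}\ g(Q)+\mathrm{Tr}(X^\top HX)\quad\text{s.t.}\quad Q-X=0,\quad P-X=0,\quad P^\top P=I_m. \tag{1.1}$$

Their main result [3, Theorem 3.1] assumes the parameter rules recalled in Remark 2.1, together with $2H+\rho^1I_n\succ0$. It states that limit points of the iterates exist and are KKT points of (1.1).

This paper gives a simpler proof of that theorem. We first show that the residuals $Q^k-X^k$ and $P^k-X^k$ tend to zero, before anything is known about the size of $X^k$ or $Q^k$. Boundedness is then automatic, because $P^k$ has orthonormal columns. Stationarity follows from one passage to the limit, with explicit multipliers.

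### 1.1. Related work on convergence proofs

The proof in [3] writes out the Jacobian of all the constraints and verifies that it has full rank. It then inverts the associated Gram matrix twice, once for feasibility and once for the multipliers. Boundedness is proved separately by diagonalizing $H$. Termination of the inner loop is deduced from the Kurdyka–Łojasiewicz convergence theorem of [2].

Zhu, Zhang, Chu and Liao [11] treat generalized orthogonality constraints, assuming bounded iterates. Deng and Peng [5] analyze a method with one splitting constraint, again through linear independence of the constraint gradients. The general theory of De Marchi, Jia, Kanzow and Mehlitz [4] passes from asymptotic stationarity to stationarity at feasible points satisfying a regularity condition. Lin, Yang, Chen and Ma [6] prove convergence of ADMM for the splitting (1.1) under additional assumptions, including subtransversality and a sufficiently large fixed penalty.

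The closest short argument that we know is due to Xu, Jiang, Liu and So [10, (3.22) and (3.35)]. They bound a residual by $O(1/\rho)$ using the bounded sub-gradients of a Lipschitz regularizer, and we treat $Q^k-X^k$ in the same way. Their method keeps $X^k$ on the manifold, so it has no second residual. In PAMAL, the equation for the second residual contains $HX^k$, which is not known in advance to be bounded.

To handle this term, we add two blocks of the stopping condition. That sum already appears in the proof of [3, Proposition 3.6], where it is solved for $X^k$. Our observation is that solving it for $P^k-X^k$ proves feasibility and boundedness together, with no condition on the spectrum of $H$.

The other ingredients are known. The distinction between bounded and unbounded penalties is standard [1]. Stationarity under orthogonality constraints is expressed as the symmetry of a matrix by Wen and Yin [9]. The descent inequality for the inner loop is the usual one for proximal alternating minimization [2]. Wang and Xu [8] give an iteration bound for a related inner loop.

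### 1.2. Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest absolute value of an entry. Let $\mathcal S:=\{P\in\mathbb R^{n\times m}:P^\top P=I_m\}$. Its indicator $\delta_{\mathcal S}$ is $0$ on $\mathcal S$ and $+\infty$ elsewhere.

**Definition 1.1** ([7]). Let $F(w)$ be finite. A vector $v$ is a *regular sub-gradient* of $F$ at $w$ if

$$F(w')\ge F(w)+\langle v,w'-w\rangle+o(\|w'-w\|).$$

The set $\partial F(w)$ consists of all limits of regular sub-gradients at points $w^l\to w$ with $F(w^l)\to F(w)$.

For the convex function $g$, the relation $\nu\in\partial g(Q)$ has its usual meaning:

$$g(Y)\ge g(Q)+\langle\nu,Y-Q\rangle\quad\text{for all }Y. \tag{1.2}$$

This inequality is preserved under limits in $(Q,\nu)$. Changing one entry of $Q$ by $\pm1$ shows that it implies $\|\nu\|_\infty\le1/\mu$.

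**Definition 1.2.** A triple $(X,Q,P)$ is a *KKT point* of (1.1) if $X=Q=P\in\mathcal S$ and there are $\nu\in\partial g(Q)$, matrices $\Lambda_1,\Lambda_2$ and a symmetric matrix $Z$ such that

$$2HX=\Lambda_1+\Lambda_2,\qquad \nu+\Lambda_1=0,\qquad \Lambda_2+PZ=0. \tag{1.3}$$

This is the system [3, (3.4)] in matrix form. Indeed, $PZ$ is the gradient of $\frac12\langle Z,P^\top P-I_m\rangle$, so the scalar multipliers used there are $Z_{ii}/2$ and $Z_{ij}$ for $i>j$.

## 2. PAMAL method

We recall the method of [3]. For $W=(X,Q,P)$, the augmented Lagrangian at iteration $k$ is

$$L_k(W):=q_k(W)+g(Q)+\delta_{\mathcal S}(P),$$

where

$$q_k(W):=\langle X,HX\rangle+\sum_{i=1}^2\Big(\langle\bar\Lambda_i^k,R_i\rangle+\frac{\rho^k}{2}\|R_i\|^2\Big),\qquad R_1:=Q-X,\quad R_2:=P-X.$$

The partial gradients of this quadratic are

$$\nabla_Qq_k=\bar\Lambda_1^k+\rho^kR_1,\qquad \nabla_Pq_k=\bar\Lambda_2^k+\rho^kR_2,\qquad \nabla_Xq_k=2HX-\nabla_Qq_k-\nabla_Pq_k. \tag{2.1}$$

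> **Algorithm 1: Outer loop.** For $k=1,2,\dots$:
>
> 1. Find $W^k=(X^k,Q^k,P^k)$ with $P^k\in\mathcal S$, and $\Theta^k\in\partial L_k(W^k)$ with $\|\Theta^k\|_\infty\le\epsilon^k$. Denote the residuals of $W^k$ by $R_1^k,R_2^k$.
> 2. For $i=1,2$, let $\bar\Lambda_i^{k+1}$ be the projection of $\bar\Lambda_i^k+\rho^kR_i^k$ onto a box $\mathcal B_i$.
> 3. If $\|R_i^k\|_\infty\le\tau\|R_i^{k-1}\|_\infty$ for both $i=1,2$, put $\rho^{k+1}=\rho^k$. Otherwise put $\rho^{k+1}=\gamma\rho^k$.

**Remark 2.1** (Parameter setting). As in [3], we assume throughout that $\mathcal B_1,\mathcal B_2$ are fixed, non-empty, compact boxes and that

$$0<\epsilon^k\to0,\qquad 0\le\tau<1,\qquad \gamma>1,\qquad \rho^1>0.$$

The starting values $\bar\Lambda_i^1$ and $R_i^0$ are arbitrary.

### 2.1. Algorithm for Step 1

For the rest of Section 2 we fix $k$ and drop it from the notation. The subscript $j$ counts inner iterations. The proximal parameters $c_1,c_2,c_3$ may vary with $k$ and $j$ within a fixed interval $[\underline c,\bar c]\subset(0,\infty)$.

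> **Algorithm 2: Inner loop.** Let $W_0$ be the preceding outer iterate, or any point if $k=1$. For $j=1,2,\dots$, compute
>
> $$\begin{aligned}
> X_j&\in\operatorname{argmin}_X\ q(X,Q_{j-1},P_{j-1})+\tfrac{c_1}{2}\|X-X_{j-1}\|^2,\\
> Q_j&\in\operatorname{argmin}_Q\ q(X_j,Q,P_{j-1})+g(Q)+\tfrac{c_2}{2}\|Q-Q_{j-1}\|^2,\\
> P_j&\in\operatorname{argmin}_{P\in\mathcal S}\ q(X_j,Q_j,P)+\tfrac{c_3}{2}\|P-P_{j-1}\|^2.
> \end{aligned}$$
>
> With $(\Delta X,\Delta Q,\Delta P):=W_j-W_{j-1}$, put
>
> $$E_j:=-\big(c_1\Delta X+\rho\,\Delta Q+\rho\,\Delta P,\ \ c_2\Delta Q,\ \ c_3\Delta P\big).$$
>
> As soon as $\|E_j\|_\infty\le\epsilon$, return $W^k:=W_j$ and $\Theta^k:=E_j$.

These are the formulas [3, (2.7)–(2.8)]. The updates amount to a linear solve, soft-thresholding at level $1/(\mu(\rho+c_2))$, and a singular value decomposition.

### 2.2. Well definedness of Step 1

The stopping test involves only successive differences, so it is enough to show that these tend to zero.

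**Proposition 2.2.** *Suppose that $2H+\rho^1I_n\succ0$. Then the sub-problems of Algorithm 2 have solutions, and $E_j\in\partial L(W_j)$ for $j\ge1$. If the stopping test is ignored, then $E_j\to0$. Hence Algorithm 2 carries out Step 1 in finitely many iterations.*

*Proof.* Since $\rho\ge\rho^1$, we have $2H+\rho I_n\succ0$. The first two sub-problems are therefore strongly convex, and the third minimizes a continuous function over a compact set. All three have solutions.

By (2.1), $\nabla_Qq$ does not depend on $P$. Minimality in the last two sub-problems thus shows that

$$\nu:=-\nabla_Qq(W_j)-c_2\Delta Q,\qquad N:=-\nabla_Pq(W_j)-c_3\Delta P$$

are regular sub-gradients of $g$ at $Q_j$ and of $\delta_{\mathcal S}$ at $P_j$, respectively. Minimality in the first, together with (2.1), gives $\nabla_Xq(W_j)=-c_1\Delta X-\rho\Delta Q-\rho\Delta P$. Hence $E_j=\nabla q(W_j)+(0,\nu,N)$. Adding the two sub-gradient inequalities to the first-order expansion of $q$ yields $E_j\in\partial L(W_j)$.

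For $P\in\mathcal S$, the substitution $X=P-R_2$ gives

$$\begin{aligned}
L(W)={}&g(Q)+\langle P,HP\rangle+\Big[\langle\bar\Lambda_1,R_1\rangle+\tfrac\rho2\|R_1\|^2\Big]\\
&+\Big[\langle\bar\Lambda_2-2HP,R_2\rangle+\tfrac12\langle R_2,(2H+\rho I_n)R_2\rangle\Big].
\end{aligned}$$

Each bracket is a fixed positive definite quadratic form plus a linear term whose coefficient is bounded over $P\in\mathcal S$. Since $g\ge0$ and $\mathcal S$ is compact, $L$ is bounded below. Comparing each of the three minimizers with the previous value of its block gives

$$L(W_j)+\tfrac{\underline c}{2}\|W_j-W_{j-1}\|^2\le L(W_{j-1})<\infty,\qquad j\ge2.$$

Summing over $j$ shows that $W_j-W_{j-1}\to0$, and so $E_j\to0$. □

**Remark 2.3.** The hypothesis cannot be weakened to $2H+\rho^1I_n\succeq0$. Take $n=m=1$, $H=-\frac12$, $\mu=4$, $\bar\Lambda_1=\bar\Lambda_2=0$ and $\rho=c_1=c_2=c_3=1$. From $W_0=(1,\frac12,1)$ the updates are

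$$X_j=\tfrac12(X_{j-1}+Q_{j-1}+1),\qquad Q_j=\tfrac12\big(X_j+Q_{j-1}-\tfrac14\big),\qquad P_j=1.$$

Thus $W_j=(1+\frac j4,\frac12+\frac j4,1)$ and $\|E_j\|_\infty=\frac12$. The loop never stops if $\epsilon<\frac12$.

## 3. Convergence analysis

The following statement contains [3, Theorem 3.1].

**Theorem 3.1.** *Let the parameters be as in Remark 2.1.*

*(a) Let $\{W^k\}$ be any infinite sequence generated by Algorithm 1, with any solver for Step 1. Then $R_1^k,R_2^k\to0$ and $\{W^k\}$ is bounded. It has at least one limit point, and every limit point is a KKT point of (1.1).*

*(b) If $2H+\rho^1I_n\succ0$, then Algorithm 1, with Algorithm 2 as its solver, generates such a sequence from every starting point.*

Part (b) follows from Proposition 2.2. For part (a), Section 3.1 describes the sub-gradients of $L_k$, and Section 3.2 applies that description to the iterates.

### 3.1. Sub-gradients of the augmented Lagrangian

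**Lemma 3.2.** *Let $W=(X,Q,P)$ with $P\in\mathcal S$, and let $\Theta\in\partial L_k(W)$. Then*

$$\Theta=\nabla q_k(W)+(0,\nu,N),\qquad\text{where }\ \nu\in\partial g(Q)\ \text{ and }\ NP^\top=PN^\top.$$

*Proof.* The conclusion is preserved under limits in $(W,\Theta)$, so we may assume that $\Theta$ is a regular sub-gradient. Write $\Theta-\nabla q_k(W)=(U,\nu,N)$. For $W'=(X',Q',P')$ with $P'\in\mathcal S$, Definition 1.1 gives

$$g(Q')-g(Q)\ge\langle U,X'-X\rangle+\langle\nu,Q'-Q\rangle+\langle N,P'-P\rangle+o(\|W'-W\|).$$

We move one block at a time, divide by $t$, and let $t\downarrow0$. The choice $X'=X+tU$ gives $U=0$. The choice $Q'=Q+t(Y-Q)$ gives (1.2), by convexity of $g$. Finally, $\Omega:=NP^\top-PN^\top$ is skew-symmetric, so $P'=e^{t\Omega}P$ lies in $\mathcal S$. This choice gives $0\ge\langle N,\Omega P\rangle=\frac12\|\Omega\|^2$, so $\Omega=0$. □

### 3.2. Existence of limit points and the KKT conditions

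*Proof of Theorem 3.1(a).* Apply Lemma 3.2 to $\Theta^k=(\Theta_1^k,\Theta_2^k,\Theta_3^k)$, obtaining $\nu^k$ and $N^k$. By (2.1) and $X^k=P^k-R_2^k$, the second block, the sum of the first two blocks, and the sum of all three blocks give

$$\rho^kR_1^k=\Theta_2^k-\nu^k-\bar\Lambda_1^k, \tag{3.1}$$

$$(\rho^kI_n+2H)R_2^k=2HP^k+\nu^k-\bar\Lambda_2^k-\Theta_1^k-\Theta_2^k, \tag{3.2}$$

$$2HX^k+\nu^k+N^k=\Theta_1^k+\Theta_2^k+\Theta_3^k. \tag{3.3}$$

The sequences $\Theta^k$, $\nu^k$, $\bar\Lambda_i^k$ and $P^k$ are bounded, so the right-hand sides of (3.1) and (3.2) have norm at most some constant $C$. If the penalty is increased infinitely often, then $\rho^k\to\infty$, and

$$\|R_i^k\|\le\frac{C}{\rho^k-2\|H\|_2},\qquad i=1,2,$$

for all large $k$. Otherwise, Step 3 gives $\|R_i^k\|_\infty\le\tau\|R_i^{k-1}\|_\infty$ for all large $k$. In both cases $R_1^k,R_2^k\to0$. Since $P^k$ lies in the compact set $\mathcal S$, the sequence $\{W^k\}$ is bounded and has a limit point. Moreover, every limit point $(X,Q,P)$ satisfies $X=Q=P\in\mathcal S$.

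Fix a limit point, and choose a sub-sequence converging to it along which also $\nu^k\to\nu$. Then $\nu\in\partial g(Q)$ by (1.2). By (3.3), $N^k\to N:=-2HX-\nu$ along this sub-sequence, and so $NP^\top=PN^\top$. Multiplying on the right by $P$ gives $N=PZ$ with $Z:=N^\top P$. This matrix is symmetric, because $Z^\top=P^\top N=P^\top PZ=Z$. Thus (1.3) holds with $\Lambda_1=-\nu$ and $\Lambda_2=-N$. □

**Remark 3.3** (Weighted constraints). The same proofs apply when $g$ is any norm and $\mathcal S=\{P:P^\top MP=I_m\}$ with $M$ symmetric positive definite. This covers the feature selection model [3, (1.2)]. The set $\mathcal S$ is still compact, and $g$ still has bounded sub-gradients. In Lemma 3.2, use the curve $e^{t\Omega M}P\in\mathcal S$ with $\Omega:=NP^\top M-MPN^\top$ to obtain $\Omega=0$. At a limit point, multiplication by $P$ then gives $N=MPZ$ with $Z=N^\top P$ symmetric. This yields (1.3) with $MPZ$ in place of $PZ$, which is the KKT system of the weighted problem.

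## 4. Conclusion

Under the parameter rules of Remark 2.1, sub-sequence convergence of any infinite run of the PAMAL method follows from the identities (3.1)–(3.3). The first two force the residuals to zero, which also bounds the iterates, and the third gives the KKT conditions in the limit. The hypothesis $2H+\rho^1I_n\succ0$ enters only through the inner loop, where a descent inequality gives termination. Convergence of the unstopped inner sequence, which is also shown in [3], is not needed for the theorem and is not reproved here.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, *On augmented Lagrangian methods with general lower-level constraints*, SIAM J. Optim. **18** (2007), 1286–1309.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods*, Math. Program. **137** (2013), 91–129.

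[3] W. Chen, H. Ji, and Y. You, *An augmented Lagrangian method for ℓ₁-regularized optimization problems with orthogonality constraints*, SIAM J. Sci. Comput. **38** (2016), B570–B592.

[4] A. De Marchi, X. Jia, C. Kanzow, and P. Mehlitz, *Constrained composite optimization and augmented Lagrangian methods*, arXiv:2203.05276 (2022).

[5] K. Deng and Z. Peng, *An inexact augmented Lagrangian method for nonsmooth optimization on Riemannian manifold*, arXiv:1911.09900 (2019).

[6] H. Lin, J. Yang, S. Chen, and S. Ma, *Fixed-parameter ADMM for nonconvex nonsmooth optimization*, arXiv:2612.33172 (2026).

[7] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[8] J. Wang and R. Y. D. Xu, *Splitting and alternating minimization methods for training orthogonal deep feedforward networks*, arXiv:2611.14855 (2026).

[9] Z. Wen and W. Yin, *A feasible method for optimization with orthogonality constraints*, Math. Program. **142** (2013), 397–434.

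[10] M. Xu, B. Jiang, Y.-F. Liu, and A. M.-C. So, *On the oracle complexity of a Riemannian inexact augmented Lagrangian method for Riemannian nonsmooth composite problems*, arXiv:2410.00482 (2024).

[11] H. Zhu, X. Zhang, D. Chu, and L.-Z. Liao, *Nonconvex and nonsmooth optimization with generalized orthogonality constraints: an approximate augmented Lagrangian method*, J. Sci. Comput. (2017), doi:10.1007/s10915-017-0359-1.
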